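# Sharp Bounds on the Loss of Threshold Admission to a Multiserver Queue with Two Arrival Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the loss caused by threshold admission to an M/M/c queue with a controlled and an uncontrolled Poisson stream, the uncontrolled load being at most one. A controlled customer who raises the queue length to $k$ earns $g(k)\ge0$. We assume that $g$ is nonincreasing, that $kg(k)$ is nondecreasing for $k\le c$, and that $g(k+1)\le\rho g(k)$ for $k\ge c$, where $\rho\le1$. Blanc, de Waal, Nain and Towsley proved that a threshold policy is optimal when the discount rate is below a critical value. We show that this value cannot be raised: above it, every pattern of decisions in the states $k\ge c$ is uniquely optimal for some such reward. We then compare the optimal discounted reward with that of the best threshold for the given initial state. Above the critical rate, the worst-case ratio for a single stream equals an explicit constant $K$, which is unbounded in the discount rate. For two streams it lies between $K$ and $\min(\sqrt2K,K+\sqrt2)$. If the system starts empty, the ratio never exceeds $\sqrt2$, and no smaller constant is valid for all arrival and discount rates.

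## 1 Introduction

Two independent Poisson streams, of rates $\lambda_1$ and $\lambda_2$, feed $c$ exponential servers of rate $\mu$ and an infinite buffer. Class 2 customers always enter. A class 1 customer who finds $k$ customers present may be turned away, or admitted for a reward $g(k+1)$. Rewards are discounted at rate $\alpha>0$.

Blanc, de Waal, Nain and Towsley [3] studied this model for rewards that decay at a geometric rate $\rho<1$ but need not be convex or concave. Their proof gives an optimal threshold policy when $\lambda_2<c\mu$ and $\alpha$ is smaller than
$$\alpha^*:=(1-\rho)(c\mu/\rho-\lambda_2).\tag{1.1}$$
For rewards that are only nonincreasing ($\rho=1$) this range is empty. We ask whether the range can be enlarged, and how much a threshold policy can lose outside it.

Threshold admission goes back to Naor [10], and the classical optimality results are surveyed by Stidham [13]. Later work has located the optimal threshold, for linear waiting costs (Borgs et al. [4]) and in many-server limits (Sanders et al. [12]). In singular control, state-dependent rewards are known to lead to policies with several barriers (Junca et al. [7]), and a single barrier can be asymptotically optimal under diffusion scaling (Cohen and Young [5]). The closest worst-case guarantees that we know compare static and dynamic prices under long-run average criteria (Besbes et al. [2], Bergquist and Elmachtoub [1]). We know of no earlier bound on the discounted loss of thresholds in the model of [3].

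Our contributions, all under the reward assumptions of Section 2, are as follows. First, for $\lambda_2=0$ and $\alpha>\alpha^*$, we find the exact worst-case ratio between the optimal policy and the best threshold for the initial state. Second, for $0<\lambda_2\le c\mu$, we determine this ratio to within a factor $\sqrt2$ and also to within an additive term $\sqrt2$. Third, we show that from an empty system some threshold earns at least $1/\sqrt2$ of the optimum at every discount rate, and that this constant is sharp. Last, for $\alpha>\alpha^*$ we construct rewards whose optimal decisions in the states $k\ge c$ are arbitrary, and a reward for which no single threshold earns a fixed fraction of the optimum from all initial states.

Section 2 sets up the model. Section 3 treats one stream and Section 4 two streams. Section 5 contains the last two constructions. Three lemmas are proved in the Appendix.

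## 2 The Model

Put $\lambda:=\lambda_1+\lambda_2$, $\nu:=c\mu$ and $\mu_k:=\mu\min(k,c)$. Throughout, $\lambda_1>0$ and $0\le\lambda_2\le\nu$. For $\rho\in(0,1]$, let $\mathcal G_\rho$ be the set of nonnegative, nonincreasing functions $g$ with $g(1)>0$ and
$$\mu_kg(k)\le\mu_{k+1}g(k+1)\quad(1\le k<c),\qquad g(k+1)\le\rho g(k)\quad(k\ge c).\tag{2.1}$$
These are conditions (2.1), (2.2) and (4.3) of [3], except that we allow zero rewards and $\rho=1$ (see Remark 2.1).

Let $V(k)$ be the optimal discounted reward when $k$ customers are present and no decision is pending. Let $V_L(k)$ be the reward of the *threshold* $L\in\{0,1,\dots,\infty\}$, which admits exactly in the states $k<L$. The quantities of interest are
$$B(n):=\max_{0\le L\le\infty}V_L(n),\qquad \Pi:=\sup_{g\in\mathcal G_\rho}\ \sup_{n\ge0}\ \frac{V(n)}{B(n)}.$$
The maximum exists because $V_L(n)\to V_\infty(n)$.

We use standard facts on discounted dynamic programming with bounded rates and rewards (Lippman [9], Puterman [11]). Define
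$$\Lambda f(k):=\alpha f(k)+\lambda_2\big(f(k)-f(k+1)\big)+\mu_k\big(f(k)-f(k-1)\big).$$
With $d(k):=V(k-1)-V(k)$, the function $V$ is the unique bounded solution of
$$\Lambda V(k)=\lambda_1\big(g(k+1)-d(k+1)\big)^+,\qquad k\ge0.\tag{2.2}$$
Call $k$ *rejecting* if $d(k+1)>g(k+1)$, and *admitting* otherwise. The policy so defined is optimal. Let $\ell\le\infty$ be the first rejecting state.

**Lemma 2.1** *The functions $V$ and $V_L$ are nonincreasing. Moreover $d(k)<g(k)$ for $1\le k\le c$, so that $\ell\ge c$.*

**Proof.** Since $g$ is nonnegative and nonincreasing, uniformized value iteration preserves monotonicity, both for the optimal policy and for a threshold. This gives the first claim.

If $d(k)\ge g(k)$, then $\Lambda V(k-1)=0\le\Lambda V(k)$, that is,
$$\lambda_2\big(d(k+1)-d(k)\big)\ge(\alpha+\mu_k)d(k)-\mu_{k-1}d(k-1).$$
Suppose that the first such $k$ is at most $c$. The right-hand side is then positive by (2.1). Hence $\lambda_2>0$ and $d(k+1)>d(k)\ge g(k+1)$. The inequality therefore applies at $k+1$, again with a positive right-hand side. By induction $d$ is positive and increasing from $k$ on, which contradicts the boundedness of $V$. ∎

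Let $\beta$ be the root in $(0,1)$ of $\lambda_2t^2-(\alpha+\nu+\lambda_2)t+\nu$. Let $\gamma<\beta$ be the corresponding root with $\lambda$ in place of $\lambda_2$. Set
$$a:=\frac1\beta-1,\qquad \zeta:=\frac{\lambda_2\beta}{\nu},\qquad \xi:=\frac{\lambda\gamma}{\nu},\qquad \omega:=1-\frac\gamma\beta,\qquad K:=\frac{1-\gamma/\rho}{1-\gamma/\beta}.$$
Then $\zeta\le\beta$ and $\xi<1$. The condition $\alpha>\alpha^*$ is equivalent to $\beta<\rho$, and so to $K>1$. **We assume $\alpha>\alpha^*$ from now on.** This is no restriction when $\rho=1$.

The two quadratic equations give
$$\nu a=\alpha+\lambda_2(1-\beta),\qquad \omega(\nu/\gamma-\lambda\beta)=\lambda_1(1-\beta),\tag{2.3}$$
and, for $k\ge c$,
$$\Lambda f(k)=\tfrac\nu\beta\big\{[f(k)-\beta f(k-1)]-\zeta[f(k+1)-\beta f(k)]\big\},\tag{2.4}$$
$$\Lambda f(k)+\lambda_1\big(f(k)-f(k+1)\big)=\tfrac\nu\gamma\big\{[f(k)-\gamma f(k-1)]-\xi[f(k+1)-\gamma f(k)]\big\}.\tag{2.5}$$
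By (2.4) and boundedness, $V_L(k)=\beta V_L(k-1)$ for $k\ge\max(L,c)$.

For a stationary policy, let $b_k\in\{\lambda_2,\lambda\}$ be the entry rate in state $k$. Let $\varphi_k$ be the expected discount factor over a passage from $k$ to $k-1$. For $k\ge c$,
$$\varphi_k=\frac{\nu}{\alpha+\nu+b_k(1-\varphi_{k+1})}\le\beta.\tag{2.6}$$
The bound holds because $\varphi_k=\beta$ when all class 1 customers are rejected, and admissions only delay the passage. When all are admitted, $\varphi_k=\gamma$.

We shall use an auxiliary problem. For $n\ge c$ and $y\ge0$, the *reflected problem* $R(n,y)$ has states $k\ge n$. Departures are suppressed in state $n$, and an extra reward accrues there at rate $\nu ay$. Denote its optimal value by $U$ and the value of threshold $L\ge n$ by $U_L$.

Extend each of these functions by $f(n-1):=f(n)+ay$. They then satisfy, for $k\ge n$, the same equations as $V$ and $V_L$. In particular $U_L(L)=\beta U_L(L-1)$ and $U_n(n)=y$. They are nondecreasing in $y$ and, as in Lemma 2.1, nonincreasing in $k$. Put
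$$Y(k):=\frac{U(k-1)-U(k)}{a},\qquad e(k):=U(k)-Y(k)=\frac{U(k)-\beta U(k-1)}{1-\beta}.$$
From (2.2), (2.4) and these definitions,
$$\nu a\big(e(k)-\zeta e(k+1)\big)=\lambda_1\big(g(k+1)-aY(k+1)\big)^+,\tag{2.7}$$
$$Y(k+1)=\beta\big(Y(k)+e(k)-e(k+1)\big).\tag{2.8}$$
Iterating (2.7) shows that $e\ge0$. Consequently
$$k\text{ rejecting}\ \Longrightarrow\ e(k)=\zeta e(k+1)\ \text{ and }\ Y(k+1)\le\beta Y(k).\tag{2.9}$$

The restriction of $V$ to $k\ge n$ is the optimal value of $R(n,d(n)/a)$, so (2.9) also holds for $V$, with $Y=d/a$. Likewise, for $L\ge n$, the restriction of $V_L$ is the value of threshold $L$ in $R(n,y_L)$, where
$$y_L:=\big(V_L(n-1)-V_L(n)\big)/a\ge0.\tag{2.10}$$

Initial states $k<c$ need no separate treatment. The optimal policy and all thresholds $L\ge c$ collect the same nonnegative reward until $c$ is reached, so
$$V(k)/B(k)\le V(c)\big/\max_{L\ge c}V_L(c),\qquad k<c.\tag{2.11}$$

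**Remark 2.1** Changing $g$ uniformly by at most $\varepsilon$ changes every value by at most $\lambda_1\varepsilon/\alpha$. Adding $\varepsilon\rho^{(k-c)^+}$ makes a reward in $\mathcal G_\rho$ positive. Multiplying a finitely supported reward in $\mathcal G_1$ by $\rho^{(k-c)^+}$, with $\rho$ close to 1, puts it in $\mathcal G_\rho$. The lower bounds below therefore also hold for the positive, geometrically decreasing rewards of [3].

## 3 The Loss of Threshold Policies: the Single-Stream Case

When $\lambda_2=0$ the worst case can be computed exactly.

**Proposition 3.1** *If $\lambda_2=0$ and $\alpha>\alpha^*$, then $\Pi=K$.*

By (2.3), $K\sim\alpha/\lambda_1$ as $\alpha\to\infty$, so the ratio is unbounded. It can also be large under light discounting: if $\rho=1$ and $\lambda<\nu$, then $K\to(\nu-\lambda_2)/\lambda_1$ as $\alpha\downarrow0$.

The proof rests on two lemmas. They are needed again in Section 4, and we prove them for all $\lambda_2\in[0,\nu]$.

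**Lemma 3.1** *Let $c\le n\le L\le\infty$, with $n$ finite, and let $U_L$ refer to $R(n,d(n)/a)$. If $n\le\ell$, then $U_L(n)\le V_L(n)$. In all cases, $U_L(n)\le KB(n)$.*

**Lemma 3.2** $\Pi\ge K$.

**Proof of Proposition 3.1.** Let $n\ge c$, and let $L\le\infty$ be the first rejecting state at or above $n$. As $\lambda_2=0$, the optimally controlled reflected queue started at $n$ never exceeds $L$. Hence $V(n)=U_L(n)$. Lemma 3.1 and (2.11) give $\Pi\le K$, and Lemma 3.2 gives the converse. ∎

Both lemmas use a recursion for $m_L:=V_L(L)$, $L\ge c$. Let $\psi_L$ be the expected discount factor over a passage from $L-1$ to $L$ when every customer is admitted. Then
$$\psi_1=\frac{\lambda}{\alpha+\lambda},\qquad \psi_{L+1}=\frac{\lambda}{\alpha+\lambda+\mu_L(1-\psi_L)}.$$
The increasing map $t\mapsto\lambda/(\alpha+\lambda+\nu(1-t))$ has $\xi$ as its only fixed point in $[0,1]$. It follows that $\xi\le\psi_L<1$ and $\psi_L\to\xi$.

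The difference $D:=V_{L+1}-V_L$ satisfies $D(L-1)=\psi_LD(L)$ and $D(L+1)=\beta D(L)$. Subtracting the equations of the two policies in state $L$ gives
$$\big[\alpha+\lambda(1-\beta)+\nu(1-\psi_L)\big]D(L)=\lambda_1\big(g(L+1)-(1-\beta)m_L\big).$$
Since $m_{L+1}=\beta(m_L+D(L))$, we obtain
$$m_{L+1}=(1-\omega_L)\,\beta m_L+\omega_L\,\frac{g(L+1)}a,\qquad \omega_L:=\frac{\lambda_1(1-\beta)}{\alpha+\lambda(1-\beta)+\nu(1-\psi_L)}.\tag{3.1}$$
With $\xi$ in place of $\psi_L$, the denominator becomes $\nu/\gamma-\lambda\beta$. By (2.3), therefore, $\omega\le\omega_L<1$ and $\omega_L\to\omega$.

**Proof of Lemma 3.1.** Suppose first that $n\le\ell$. The optimal policy and threshold $L$ both admit below $n$. So $D:=V-V_L\ge0$ satisfies $D(n-1)=\psi_nD(n)\le D(n)$. This says that $y_L\ge d(n)/a$, whence $V_L(n)\ge U_L(n)$.

Now let $\ell<\infty$ and $n\ge\ell$. The case $n=L=\ell$ above gives $Y(\ell)\le m_\ell$.

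*Step 1.* We show that
$$g(k)/a\le Km_k,\qquad k>\ell.\tag{3.2}$$
By (2.9), $\beta m_\ell\ge\beta Y(\ell)\ge Y(\ell+1)>g(\ell+1)/a$. Thus (3.1) gives (3.2) for $k=\ell+1$. If (3.2) holds at $k$, then $\beta m_k\ge\frac{\beta}{\rho K}\,g(k+1)/a$. As $\beta/(\rho K)\le1$ and $\omega_k\ge\omega$,
$$m_{k+1}\ge\Big[(1-\omega)\frac{\beta}{\rho K}+\omega\Big]\frac{g(k+1)}a=\frac{g(k+1)}{aK}.$$

*Step 2.* By (2.9), $Y(k)\le\max\{g(k)/a,\ \beta Y(k-1)\}$ for $k>\ell$. Hence
$$U_n(n)=Y(n)\le K\max_{\ell\le j\le n}\beta^{n-j}m_j\le KB(n).\tag{3.3}$$

*Step 3.* We use induction on $L$, starting from (3.3). The case $L=\infty$ follows by taking limits.

Let $L>n$, and note that $U_L(L-1)-U_L(L)=aU_L(L)$. If this exceeds $g(L)$, then rejecting in state $L-1$ improves the policy. In that case $U_L\le U_{L-1}$ and we are done. We may thus assume that $U_L(L)\le g(L)/a\le Km_L$.

For $n\le k\le L$ put
$$J(k):=\frac{U_L(k)-\gamma U_L(k-1)}{\omega},\qquad B_L(k):=\max_{k\le j\le L}V_j(k).$$
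Then $J(L)=U_L(L)\le KB_L(L)$. For $k<L$, (2.5) and (2.3) give
$$J(k)=\xi J(k+1)+(1/\beta-\xi)\,g(k+1)/a.$$
For $j\ge k+1$, comparing thresholds $j$ and $k+1$ gives
$$V_j(k)=m_{k+1}/\beta+\psi_{k+1}\big(V_j(k+1)-m_{k+1}\big).$$
Since $B_L(k+1)\ge m_{k+1}$ and $\psi_{k+1}\ge\xi$, it follows that
$$B_L(k)\ge\xi B_L(k+1)+(1/\beta-\xi)\,m_{k+1}.$$
Backward induction with (3.2) now yields $J(n)\le KB_L(n)\le KB(n)$. Finally,
$$U_L(n)=\frac{\omega J(n)+\gamma aY(n)}{\omega+\gamma a},$$
which is at most $KB(n)$ by (3.3). ∎

**Proof of Lemma 3.2.** We use a reward with many widely spaced peaks relative to $\beta^k$. An unrestricted policy can exploit all of them, whereas a threshold exploits essentially one.

Fix $N\ge2$. Put $s_j:=c+jN$ for $0\le j\le N$, $n:=s_N$ and $\theta:=\beta/\rho<1$. Define $g\in\mathcal G_\rho$ by
$$g(k):=\begin{cases}a\beta^c\theta^N,&k\le c,\\ a\beta^k\theta^{s_j-k},&s_{j-1}<k\le s_j,\quad 1\le j\le N,\\ 0,&k>n.\end{cases}$$

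Let $u$ admit only in the states $s_j-1$, $1\le j\le N$, and let $V^u$ be its value. The function $k\mapsto\beta^k$ satisfies the equations of $V^u$ for $k\ge c$, because $g(s_j)=\beta^{s_j-1}-\beta^{s_j}$. Hence
$$\beta^n-V^u(n)=\big(\beta^c-V^u(c)\big)\prod_{k=c+1}^n\varphi_k.$$
By (2.6), $\varphi_k\le\beta':=\nu/(\alpha+\nu+\lambda(1-\beta))<\beta$ in the $N$ states where $u$ admits. Therefore
$$V(n)\ge\beta^n\big(1-(\beta'/\beta)^N\big).\tag{3.4}$$

We next bound $B(n)$. Thresholds $L>n$ are no better than threshold $n$, since $V_L$ is nonincreasing and the extra admissions earn nothing.

Fix $\varepsilon>0$ and $k_0\ge c$ such that $\omega_L\le\omega+\varepsilon$ for $L\ge k_0$. All values are at most $\lambda_1g(1)/\alpha=O(\theta^N)$. So $\beta^{-n}V_L(n)=\beta^{-k_0}V_L(k_0)=O(\theta^N)$ for $L\le k_0$. For $k_0<L\le n$, (3.1) gives
$$\beta^{-n}V_L(n)=\beta^{-L}m_L\le O(\theta^N)+(\omega+\varepsilon)\sum_{k=k_0+1}^L(1-\omega)^{L-k}\frac{g(k)}{a\beta^k}.$$
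Let $\tau:=\max(\theta,1-\omega)<1$. Since $(1-\omega)\theta=\gamma/\rho$, the block $(s_{j-1},s_j]$ contributes at most $\tau^{|L-s_j|}/(1-\gamma/\rho)$ to the sum. Moreover $\sum_j\tau^{|L-s_j|}\le1+O(\tau^{N/2})$, uniformly in $L$. Thus
$$\limsup_{N\to\infty}\beta^{-n}B(n)\le\frac{\omega+\varepsilon}{1-\gamma/\rho}.$$
The right-hand side tends to $1/K$ as $\varepsilon\downarrow0$. Together with (3.4), this proves the lemma. ∎

## 4 The Loss of Threshold Policies: the Two-Stream Case

With one stream, a queue that starts empty never passes $\ell$, so threshold $\ell$ loses nothing. Class 2 customers can carry the queue across rejecting states. This creates a second kind of loss, which turns out to be bounded by an absolute constant.

**Proposition 4.1** *Let $0<\lambda_2\le\nu$.*

1. *For every $\alpha>0$ and $g\in\mathcal G_1$, we have $V(n)\le\sqrt2\,B(n)$ for all $n\le\ell$. In particular this holds for $0\le n\le c$.*
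2. *For $\alpha>\alpha^*$, we have $K\le\Pi\le\min(\sqrt2K,\ K+\sqrt2)$.*

**Proposition 4.2** *Fix $c$ and $\mu$. The supremum of $V(0)/B(0)$ over $\lambda_1>0$, $0<\lambda_2<\nu$, $\alpha>0$ and $g\in\mathcal G_1$ is $\sqrt2$. The supremum of $\Pi/K$ over these rates and $\rho\in(\beta,1]$ is also $\sqrt2$.*

The main step concerns the reflected problem.

**Proposition 4.3** *Let $0<\lambda_2\le\nu$ and $g\in\mathcal G_1$. In every problem $R(n,y)$, we have $U(n)\le\sqrt2\max_{L\ge n}U_L(n)$.*

Put
$$\kappa:=\sqrt2-1,\qquad r:=\frac{1/\zeta-1}{a}\ge1,\qquad P:=\frac{1+r\kappa}{1+\kappa}\ge1.$$
For a stationary policy in $R(n,y)$ started at $n$, let $p(k)$ be the expected discounted time spent in state $k$. Then
$$\nu p(k+1)=b_k\varphi_{k+1}p(k),\qquad p(k)\le\frac1{\alpha+b_k(1-\varphi_{k+1})}\le\frac1{\nu a}.\tag{4.1}$$
The equality matches each jump from $k$ to $k+1$ with the next jump back. The first bound follows by starting in $k$ and deleting the time spent below $k$. The second uses (2.3) and (2.6).

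A *gap* is a maximal interval $[i,j)$ of rejecting states. The next three lemmas are proved in the Appendix.

**Lemma 4.1** *Let $c\le L<\infty$, and consider a policy that admits only in states below $L$, in the original or a reflected problem. From state $k\le L$, its expected discounted number of admissions is at most $L-k+1/a$.*

**Lemma 4.2** *Under threshold $L\le\infty$, for integers $n\le i<j\le L$,*
$$\lambda_1\sum_{k=i}^{j-1}p(k)\le(j-i)\,P\Big(1+\frac1{a(L-i)}\Big).$$

**Lemma 4.3** *Let $[i,j)$ be a finite gap with $e(i)\ge\kappa Y(i)$, and let $0\le z\le Y(j)$. Then*
$$\Delta:=a\sum_{k=i+1}^j\big(Y(k)-z\big)\le\frac{\kappa\,(Y(i)-z)^2}{P\,Y(i)}.$$

**Proof of Proposition 4.3.** If there is no gap, then $U=U_\infty$. Otherwise, list the gaps in increasing order as $[i_1,j_1),[i_2,j_2),\dots$

For any threshold $L$, subtracting the equations for $U$ and $U_L$ gives the usual performance difference identity (see Kakade and Langford [8]):
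$$U(n)-U_L(n)=\lambda_1\sum_{k<L}p(k)\big(aY(k+1)-g(k+1)\big)^++\lambda_1\sum_{k\ge L}p(k)\big(g(k+1)-aY(k+1)\big)^+.$$
By (4.1), $p(k)=\zeta^{k-L}p(L)$ for $k\ge L$. By (2.7), the last term therefore telescopes to $\nu a\,p(L)e(L)\le e(L)$. Hence
$$U(n)-U_L(n)\le\lambda_1\sum_{k<L}p(k)\big(aY(k+1)-g(k+1)\big)^++e(L),\tag{4.2}$$
where $e(\infty):=Y(\infty):=0$. For $L=i_1$ the sum vanishes, so
$$U_{i_1}(n)\ge U(n)-e(i_1)\ge U(i_1)-e(i_1)=Y(i_1).\tag{4.3}$$

Now let $L$ be the first $i_h$ such that $e(i_h)\le\kappa Y(i_h)$, with $L=\infty$ if there is none. An infinite gap has $e(i_h)=0$ by (2.9), so every gap below $L$ is finite.

Consider such a gap $[i,j)$, and put $z:=g(j+1)/a$. Then $z<Y(j)<Y(i)$. We also have
$$Y(k)\le z\qquad\text{for all }k>j.\tag{4.4}$$
Indeed, $Y(k)\le g(k)/a\le z$ if $k-1$ is admitting, as is the case for $k=j+1$. Otherwise $Y(k)\le\beta Y(k-1)$.

We claim that $L$ lies far enough beyond $i$ that
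$$1+\frac1{a(L-i)}\le\frac{Y(i)}{Y(i)-z}.\tag{4.5}$$
This is clear if $L=\infty$. Otherwise, the choice of $L$ and (4.4) give
$$\sqrt2\,Y(i)<U(i)=U(L)+a\sum_{k=i+1}^LY(k)\le\sqrt2\,z+\Delta+a(L-i)z.$$
Lemma 4.3 implies $\Delta\le\kappa(Y(i)-z)$. Thus $a(L-i)z\ge Y(i)-z$, which is (4.5).

The gap contributes at most $\lambda_1\sum_{k=i}^{j-1}p(k)\,a(Y(k+1)-z)$ to (4.2). The weights $a(Y(k+1)-z)$ are nonnegative and nonincreasing. Summation by parts and Lemma 4.2 therefore bound the contribution by
$$P\Big(1+\frac1{a(L-i)}\Big)\Delta\le\kappa\big(Y(i)-z\big),$$
where we used (4.5) and Lemma 4.3.

By (4.4), the value of $Y$ at the start of the next gap is at most $z$. These bounds thus telescope. Since $e(L)\le\kappa Y(L)$, we obtain from (4.2) and (4.3)
$$U(n)\le U_L(n)+\kappa Y(i_1)\le U_L(n)+\kappa U_{i_1}(n).$$
As $1+\kappa=\sqrt2$, the proof is complete. ∎

**Proof of Proposition 4.1.** Apply Proposition 4.3 to $R(n,d(n)/a)$. With Lemma 3.1 and (2.11), this gives part 1 and $\Pi\le\sqrt2K$. Lemma 3.2 gives $\Pi\ge K$.

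For the additive bound, let $n\ge c$. By (4.1), the extra reward in $R(n,d(n)/a)$ is worth at most $d(n)/a=U_n(n)$, which is at most $KB(n)$ by Lemma 3.1. The admission rewards are worth at most the optimal value of $R(n,0)$. By Proposition 4.3 and (2.10), that value is at most $\sqrt2B(n)$. ∎

**Proof of Proposition 4.2.** Only the lower bounds remain. Take first $\lambda_2=\nu$. Fix $\alpha>0$ and integers $1\le h<N$ with $\varepsilon:=1/(aN)\le1$. Let $g$ equal $1$ on $[1,c]$, $\varepsilon$ on $(c,c+N]$, and $0$ beyond. As in Lemma 3.2, only thresholds $L\le c+N$ matter.

Let $\lambda_1\to\infty$. By Lemma 4.1, the value $f$ of a policy that admits only below $c+N$ stays bounded. Dividing its equations by $\lambda_1$ shows that $f(k)-f(k+1)\to g(k+1)$ in every state where it admits. Thus
$$V_L(0)\to c+\varepsilon(L-c+1/a),\qquad c<L\le c+N.$$
For $L\le c$, Lemma 4.1 gives $V_L(0)\le c+1/a$. Hence
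$$\limsup_{\lambda_1\to\infty}aB(0)\le1+\varepsilon+ac.\tag{4.6}$$

Now consider the policy that admits in $[0,c)\cup[c+h,c+N)$, and let $f$ be any limit point of its value. Then $f(c-1)-f(c)=1$, $f(c+h)=\varepsilon(N-h+1/a)$, and $\Lambda f=0$ on $[c,c+h)$. Since $\lambda_2=\nu$, it follows that $af(c+k)=A_1\beta^k+A_2\beta^{-k}$ for $-1\le k\le h$, where
$$A_1-\beta A_2=1,\qquad A_1\beta^h+A_2\beta^{-h}=1-h/N+\varepsilon.$$
Therefore $\liminf_{\lambda_1\to\infty}aV(0)\ge A_1+A_2$.

Let $N\to\infty$. Then let $\alpha\downarrow0$, so that $\beta\to1$ and $a\to0$, and choose $h$ with $\beta^h\to\kappa$. The limiting equations are $A_1-A_2=1$ and $\kappa A_1+A_2/\kappa=1$. Their solution is
$$A_1=\frac{\sqrt2+1}2,\qquad A_2=\frac{\sqrt2-1}2.$$
So $A_1+A_2\to\sqrt2$, while the bound in (4.6) tends to $1$.

Each example involves finitely many policies, whose values are continuous in $\lambda_2$. We may therefore take $\lambda_2<\nu$. Finally, $\gamma\to0$ and $K\to1$ as $\lambda_1\to\infty$, which gives the second assertion. ∎

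**Remark 4.1** Proposition 4.2 shows that the factor $\sqrt2$ is the best one valid for all rates. We have not determined $\Pi$ exactly for fixed rates with $\lambda_2>0$.

## 5 Optimal Policies Beyond the Critical Rate

Since $K>1$, Lemma 3.2 already shows that $\alpha^*$ cannot be raised. In fact, beyond $\alpha^*$ the assumptions on $g$ impose no structure at all on the optimal decisions in the states $k\ge c$.

**Proposition 5.1** *Let $0\le\lambda_2\le\nu$, $\alpha>\alpha^*$ and $S\subseteq\{c,c+1,\dots\}$. There is a positive $g\in\mathcal G_\rho$ whose unique optimal stationary policy admits exactly in $\{0,\dots,c-1\}\cup S$.*

**Proof.** We build a bounded solution of (2.2) and appeal to uniqueness. This is the device of de Waal [6] and of [3], used here to construct the reward from the value.

Let $V^0$ and $d^0$ correspond to the reward $\mathbf 1\{k\le c\}$. By Lemma 2.1 and (2.4), $d^0(k)<1$ for $k\le c$, and $d^0(k)=\beta^{k-c}d^0(c)>0$ for $k\ge c$.

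Put $\eta:=\beta/2$. Let $F\ge0$ be the value, under threshold $c$, of a reward that accrues at rate $\lambda_1\eta^k\mathbf 1\{k\in S\}$ in state $k$. By (2.4), $\Lambda\eta^k=-C\eta^k$ for $k\ge c$, with $C>0$. So $f(k):=F(k)+\lambda_1\eta^k/C$ satisfies $\Lambda f\le0$ there. By (2.4) and boundedness, $f(k)\le\beta f(k-1)$ for $k\ge c$. Hence $F(k)=O(\beta^k)$.

Let $W:=V^0+\varepsilon F$. Define $g:=1$ on $[1,c]$ and
$$g(k+1):=W(k)-W(k+1)\pm\varepsilon\eta^k,\qquad k\ge c,$$
with the plus sign exactly when $k\in S$. Then $g(k)=d^0(k)(1+O(\varepsilon))$, uniformly in $k>c$. As $\beta<\rho$, $g$ is a positive member of $\mathcal G_\rho$ for small $\varepsilon>0$.

For small $\varepsilon$ we also have $W(k-1)-W(k)<1$ for $k\le c$. Thus $W$ solves (2.2), and $V=W$. Admission is strictly better in the stated set, and rejection is strictly better elsewhere. ∎

In Sections 3 and 4 the threshold was allowed to depend on the initial state. The next result shows that this is necessary.

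**Proposition 5.2** *Fix $c$ and $\rho\in(0,1]$. There is a positive $g\in\mathcal G_\rho$, with $g(k)\le\exp(-\sqrt k)$, such that for all $\lambda_1>0$, $0\le\lambda_2\le\nu$ and $\alpha>\alpha^*$,*
$$\inf_{n\ge0}\frac{V_L(n)}{V(n)}=0\qquad\text{for every }L\in\{0,1,\dots,\infty\}.$$

**Proof.** Let $s_0:=0$, $s_1:=c+1$ and $s_{j+1}:=s_j^6$ for $j\ge1$. Put
$$g(k):=\rho^{(k-c)^+}\exp(-\sqrt{s_j}),\qquad s_{j-1}<k\le s_j.$$

For finite $L$ we have $V_L(n)=O(\beta^n)$, whereas $V(s_j-1)\ge\lambda_1g(s_j)/(\alpha+\lambda+\nu)$. As $\beta<\rho$, the ratio tends to $0$ along $n=s_j-1$.

For $L=\infty$ take $n=s_j^2$. Splitting the reward at the first visit to $s_j$ gives
$$V_\infty(n)\le\frac{\lambda_1}{\alpha}\Big(\exp(-s_j^3)+\gamma^{\,n-s_j}\Big)=o(\beta^n).$$
On the other hand, $V(n)\ge V_c(n)=m_c\beta^{n-c}$ with $m_c>0$. ∎

For $\rho=1$, this reward meets the hypotheses under which [3, Section 6.2] treats the long-run average criterion. That result therefore has no discounted counterpart at any $\alpha>0$.

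## A Appendix

**Proof of Lemma 4.1.** Let $H(k):=L-k+1/a$ for $k\le L$, and $H(k):=\beta^{k-L}/a$ for $k\ge L$. By (2.4), $\Lambda H(k)=0$ for $k\ge L$. For $k<L$, (2.3) gives
$$\Lambda H(k)\ge\alpha/a+\lambda_2-\nu=\lambda_2(1-\beta)\ge0.$$
Suppressing departures in a state only increases this expression. Each admission lowers $H$ by exactly 1, so Dynkin's formula bounds the expected discounted number of admissions by $H(k)$. ∎

**Proof of Lemma 4.2.** It suffices to treat finite $L$, since $L=\infty$ follows by taking limits. Define $x_0:=a$ and $x_{m+1}:=\Phi(x_m)$, where, with $t:=\lambda_1/\nu$,
$$\Phi(x):=\frac1\nu\Big(\alpha+\frac{\lambda x}{1+x}\Big)=a+\frac{tx+\zeta(x-a)}{1+x}.$$
The map $\Phi$ is increasing and $\Phi(a)>a$, so $(x_m)$ increases. By (2.6) and (4.1),
$$\varphi_{k+1}=\frac1{1+x_{L-k-1}},\qquad \lambda_1p(k)\le\frac t{x_{L-k}},\qquad n\le k<L.\tag{A.1}$$

*Step 1.* Put $w_m:=am/(1+am)$ and $u_m:=tw_m/P$. We show by induction that $x_m\ge u_m$. This is clear for $m=0$. Assume it for $m$, and write $u:=u_m$.

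If $u\le a$, the concavity of $w_m$ and $P\ge1$ give
$$x_{m+1}\ge\Phi(a)=a+tw_1\ge u+t(w_{m+1}-w_m)\ge u_{m+1}.$$

If $u>a$, then $m\ge1$ and $t=Pu(1+1/(am))$. Also $u_{m+1}=(1+\delta)u$, where $\delta:=1/(m(1+a+am))$. Since $u>a$,
$$\delta u(1+u)\le\delta u^2\,\frac{1+a}a\le\frac{u^2}{am}.$$
With $q:=1-\zeta$, it follows that
$$\begin{aligned}(1+u)\big(\Phi(u)-u_{m+1}\big)&=a(1+u)+Pu^2\Big(1+\frac1{am}\Big)+\zeta(u-a)-(1+\delta)u(1+u)\\&\ge(P-1)u^2-(q-a)u+aq.\end{aligned}$$
The last expression is positive if $q\le a$. If $q>a$, use $q\le1/\zeta-1=ra$ and $P-1=(r-1)\kappa/\sqrt2\ge(r-1)/4$ to get
$$(q-a)^2\le(r-1)aq\le4(P-1)aq.$$
The quadratic is then nonnegative. In both cases $x_{m+1}\ge\Phi(u)\ge u_{m+1}$.

*Step 2.* Let $C:=P(1+1/(a(L-i)))$ and $v_k:=\lambda_1p(k)-C$. Step 1 and (A.1) give $v_i\le0$. Lemma 4.1, applied from the first visit to $i$, gives $\sum_{k=i}^{L-1}v_k\le0$.

By (4.1) and (A.1), the ratio $p(k+1)/p(k)$ increases with $k<L$. So $(v_k)$ is convex on $[i,L]$, and once positive it stays positive. Its partial sums therefore first decrease and then increase, and the last of them is nonpositive. Hence all are nonpositive, which is the claim. ∎

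**Proof of Lemma 4.3.** By homogeneity, assume $Y(i)=1$. By (2.9), $e$ increases and $Y$ decreases on $[i,j]$, so $e\ge\kappa Y>0$ there.

Fix $k\in[i,j)$. Write $Y,e,U$ for the values at $k$ and $Y',U'$ for those at $k+1$. Then $U'=U-aY'$. Since $e(k+1)=(1+ra)e$, (2.8) gives
$$h:=Y-Y'=a(Y'+re).$$
The ratio $P':=(Y+re)/(Y+e)$ is at least $P$, because $e\ge\kappa Y$ and $r\ge1$. Therefore
$$\begin{aligned}P(U^2-U'^2)&\le P'aY'(2U-aY')\le2aY'(Y+re)-a^2Y'^2\\&=Y^2-Y'^2-(h-aY')^2\le Y^2-Y'^2.\end{aligned}\tag{A.2}$$

In particular $U^2-Y^2$ is nondecreasing on $[i,j]$. At $i$ it is at least $(1+\kappa)^2-1=1$. So $U\ge\sigma(Y)$ on $[i,j]$, where $\sigma(s):=\sqrt{1+s^2}$. Dividing (A.2) by $U+U'$ gives
$$PaY'\le\frac{Y^2-Y'^2}{\sigma(Y)+\sigma(Y')}=\sigma(Y)-\sigma(Y')=\int_{Y'}^{Y}\frac{s\,ds}{\sigma(s)}.$$
Multiply by $1-z/Y'$, which is nonnegative and at most $1-z/s$ on the range of integration. Summing over $k$, we obtain
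$$P\Delta\le\int_z^1\frac{s-z}{\sigma(s)}\,ds=(1-z)^2\int_0^1\frac{v\,dv}{\sigma(z+(1-z)v)}\le(1-z)^2\int_0^1\frac{v\,dv}{\sigma(v)}=\kappa(1-z)^2.\qquad∎$$
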